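\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\AD}{\emph{ApproxDist}}

\begin{document}
\title{The Sharp Failure Probability of Approximating Discrimination by Sorted Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The harmonic fairness measure via manifolds (HFM) depends on the distance from each instance to the nearest instance of another sensitive group. The algorithm \AD{} estimates these distances by sorting $n$ points of $\R^{k+1}$ along $m_1$ random orthogonal pairs of directions and scanning windows of size $m_2$. Bian, Luo and Xu stated a bound on its failure probability in terms of a scaled density $\mu$. We determine the worst-case failure probability. For $k\ge2$ and $m_2$ at most a small constant times $n$, it equals $\min\{1,\Theta(\sqrt{k}\,\mu^{1/(k+1)}n^{k/(k+1)}/m_2)\}^{2km_1}$, with absolute implied constants. For $k=1$ the base gains a factor $\sqrt{\ln(en/m_2)}$. The upper bound needs no distributional assumption and gives the exact maximal and average distances, while the lower bound holds even if a ratio of $n^{1/5}$ is tolerated. The exponent thus rises from $m_1$ to the optimal $2km_1$. The base of the earlier bound has to be corrected: we show that this bound is false for $k\ge2$, even on uniform random data. We also find the optimal window size for data of intrinsic dimension $s>2$ in any ambient dimension.
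\end{abstract}

\begin{IEEEkeywords}
Fairness, machine learning, Hausdorff distance, random projection
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{uditing} a machine learning model for discrimination requires a measure that can be computed reliably on large datasets. HFM \cite{BL,BLX} compares the distance between sensitive groups under the true labels with the same distance under the predictions. Direct evaluation takes quadratic time, so Bian, Luo and Xu \cite{BLX} estimate the distance by \AD{}, which compares each instance only with those near it in a randomly projected order. As HFM is the logarithm of a ratio of two such distances, a small error in either one can change its sign.

The main theoretical result of \cite{BLX}, Proposition~2, concerns an evenly distributed dataset of $n$ points in $\R^{k+1}$ with scaled density $\mu$. It asserts that the maximal distance is approximated within a factor $\alpha$, except with probability at most
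\begin{equation}\label{eq:old}
\bigg(\frac{\pi\mu}{m_2\,\omega_{k+1}}\Big(\Big(1+\frac n\mu\Big)^{\frac1{k+1}}-\alpha\Big)\bigg)^{m_1}.
\end{equation}
Here $m_1$ is the number of rounds, $m_2$ is the window size, and $\omega_j$ is the volume of the unit ball of $\R^j$. This leaves open the average distance, uneven data, the benefit of using two orthogonal directions in each round, and optimality.

In this paper, we settle these questions. The governing quantity is
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{\sqrt{(k+1)L}\;\mu^{\frac1{k+1}}\,n^{\frac k{k+1}}}{m_2},
\qquad
L=\begin{cases}1,&k\ge2,\\ \ln(en/m_2),&k=1.\end{cases}
\end{equation}
Our contributions are the following.
\begin{itemize}
\item On every dataset of scaled density at most $\mu$, \AD{} returns both distances \emph{exactly}, except with probability at most $(6\Lambda)^{2km_1}$ (Theorem~\ref{thm:main}(i)).
\item On some such datasets it errs by a factor above $n^{1/5}$ with probability at least $\min\{1,c\Lambda\}^{2km_1}$, where $c$ is absolute (Theorem~\ref{thm:main}(ii)). So only the constant $6$ can be improved.
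\item For data of intrinsic dimension $s>2$, the necessary and sufficient window size has order $\sqrt{\min\{k+1,\ln n\}}\,\mu^{1/s}n^{1-1/s}$, capped at $n$ (Theorem~\ref{thm:intr}).
\item Our bound is smaller than \eqref{eq:old} for large windows. For small windows it is not, and this is unavoidable: when $k\ge2$, \eqref{eq:old} is false even for uniform random data (Proposition~\ref{prop:iid}).
\end{itemize}

\section{Related Work}

We review guarantees for projection-based search, and then the geometric results behind our proofs.

\subsection{Distances between sets and projection-based search}

\AD{} originates with Bian and Luo \cite{BL}, whose analysis is adapted in \cite{BLX}. The closest rigorous results concern a single query. Dasgupta and Sinha \cite[Theorem~3]{DS} bound the expected number of points projected between a query and its nearest neighbour. Li and Malik \cite{LM1,LM2} show that $O(n^{1-1/s})$ candidates suffice with constant probability in expansion dimension $s>1$. These first-moment estimates give a failure probability of order $n^{1-1/s}/m_2$ for one point and one direction. In \AD{}, a single direction has to serve all $n$ points, and a union bound over them is vacuous. Our bounds hold for all points at once, and the probability that a direction fails decays as $m_2^{-s}$.

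Other methods compute related quantities, including all nearest neighbours in fixed dimension \cite{CK} and approximate Chamfer distances in high dimension \cite{Bakshi,FW}. They do not bear on the failure probability of \AD{}.

\subsection{Crowded slabs}

Alon, Katchalski and Pulleyblank \cite{AKP} proved that for $n$ disjoint unit disks there is a direction in which every line meets $O(\sqrt{n\log n})$ disks, and that this is tight. The logarithm in \eqref{eq:Lambda} is the same phenomenon, also seen in C\'ordoba's Kakeya estimate \cite{Cor}. Our planar example discretises Keich's Besicovitch construction \cite{Keich}.

In higher dimension, the Fourier-analytic control of all parallel sections is due to Falconer \cite{Fal} and Oberlin and Stein \cite{OS}; see Peres and Schlag \cite{PS} for fractal measures. Lemma~\ref{lem:measure} and Theorem~\ref{thm:intr}(i) follow their method, with Beckner's inequality \cite{Beck} controlling the constant in the former. Dann, Paouris and Pivovarov \cite{DPP} bound typical marginal densities by affine isoperimetry. We use the Busemann inequality \cite{Bus}, in the form they give, to handle orthogonal pairs.

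\section{Methodology}

Throughout, $D=k+1\ge2$, $m=m_2\le n$, and $\sigma$ is the uniform probability measure on the unit sphere of $\R^D$. Balls and intervals are closed, $|\cdot|$ denotes volume or cardinality, and $\widehat f(\xi)=\int f(x)e^{-2\pi i\ip x\xi}dx$. We use the standard estimate $(2\pi/j)^{j/2}\le\omega_j\le(2\pi e/j)^{j/2}$ for $j\ge2$.

\subsection{Distances between sensitive groups}

A dataset consists of points $z_1,\dots,z_n\in\R^D$, possibly repeated, divided into at least two groups by a sensitive attribute. In HFM, $z_i$ collects the non-sensitive features and the label or prediction. A point is \emph{foreign} to $z_i$ if it belongs to another group. Let $\rho_i$ be the distance from $z_i$ to a nearest foreign point $z_{i^*}$. The maximal and average distances are
\[
d=\max_i\rho_i,\qquad d^{\rm avg}=\frac1n\sum_i\rho_i .
\]
We assume $d>0$ and consider two density conditions, counting points with multiplicity:
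\begin{itemize}
\item[] (H)\quad every ball of radius $d$ contains at most $\mu$ points;
\item[] (H$_s$)\quad every ball of radius $r\ge d$ contains at most $\mu(r/d)^s$ points.
\end{itemize}
Condition (H$_s$) implies (H), which forces $\mu\ge2$. The scaled density in \cite{BLX} is a limit superior over balls with no range of radii specified. Since arbitrarily small balls make it infinite, we read it as (H$_D$). In Theorem~\ref{thm:main}, the upper bound assumes only (H), and the examples for the lower bound satisfy (H$_D$).

\subsection{The approximation algorithm}

We analyse Algorithms 2 and 3 of \cite{BLX} without change. Given a unit vector $w$, each anchor $z_i$ has two windows. They hold the $m$ foreign points whose projections $\ip w\cdot$ are closest to $\ip w{z_i}$ from below and from above, or all such points if there are fewer. Ties are broken arbitrarily. Let $\hat\rho_i(w)\ge\rho_i$ be the least distance from $z_i$ to a point in its windows. Each of $m_1$ independent rounds draws a uniformly random orthonormal pair. With $w$ ranging over the $2m_1$ vectors drawn, the outputs are
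\[
\hat d=\min_w\max_i\hat\rho_i(w),\qquad \hat d^{\rm avg}=\min_w\frac1n\sum_i\hat\rho_i(w).
\]

\subsection{Algorithmic effectiveness analysis of \AD}

Let $\Omega$ be the set of unit vectors $w$ such that, for some $i$, at least $m$ data points project into the interval with endpoints $\ip w{z_i}$ and $\ip w{z_{i^*}}$. This set is closed. If $z_{i^*}$ is missing from the window on its side of $z_i$, then that window is filled by $m$ points projecting into this interval. Therefore
\begin{equation}\label{eq:exact}
w\notin\Omega\quad\Longrightarrow\quad\hat\rho_i(w)=\rho_i\ \text{ for all } i .
\end{equation}
The first lemma bounds the probability that one direction lies in $\Omega$, and the second passes to an orthogonal pair.

\begin{lemma}\label{lem:measure}
Under (H), $\sigma(\Omega)\le(6\Lambda)^D$.
\end{lemma}
\begin{proof}
Scale so that $d=1$. Let $X$ be a uniformly chosen data point plus an independent uniform point of the unit ball. By (H), its density satisfies $\|f\|_\infty\le\mu/(n\omega_D)$. The density of $\ip wX$ has Fourier transform $t\mapsto\widehat f(tw)$. Put $\lambda=m/n$. For each $w\in\Omega$ there is an interval $I$ of length $3$ with $\PP(\ip wX\in I)\ge\lambda$.

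\emph{Case $D\ge3$.} Let $\Phi(w)=\int_\R|\widehat f(tw)|\,dt$. By Fourier inversion, $\Phi\ge\lambda/3$ on $\Omega$. Beckner's inequality \cite{Beck} states that $\|\widehat f\|_q\le(p^{1/p}/q^{1/q})^{D/2}\|f\|_p$ for $2\le q<\infty$ and $1/p+1/q=1$. Since $p^{q-1}\le e$ and $\|f\|_p^q\le\|f\|_\infty$, the level set $A_u=\{|\widehat f|>u\}$ satisfies
\[
|A_u|\le u^{-q}(e/q)^{D/2}\|f\|_\infty .
\]
Let $\phi_u(w)=|\{t>0:tw\in A_u\}|$. The integral of $Dt^{D-1}$ over a subset of $(0,\infty)$ of measure $\phi$ is at least $\phi^D$. Polar coordinates thus give $\omega_D\int\phi_u^D\,d\sigma\le|A_u|$. As $|\widehat f|$ is even and at most $1$, we have $\Phi=2\int_0^1\phi_u\,du$. Take $q=2D/3\ge2$. By Minkowski's inequality,
\[
\|\Phi\|_{L^D(\sigma)}\le2\sqrt{\frac{3e}{2D}}\Big(\frac{\|f\|_\infty}{\omega_D}\Big)^{1/D}\int_0^1u^{-2/3}du
\le6\sqrt{\frac{3e}{2D}}\cdot\frac D{2\pi}\Big(\frac\mu n\Big)^{1/D}\le2\sqrt D\Big(\frac\mu n\Big)^{1/D}.
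\]
Markov's inequality for $\Phi^D$ gives the claim.

\emph{Case $D=2$.} For $w\in\Omega$, Parseval's identity gives
\[
\lambda\le\int_\R|\widehat f(tw)|\min\{3,1/(\pi|t|)\}\,dt .
\]
The range $|t|\le\lambda/12$ contributes at most $\lambda/2$. Let $Q(w)=\int_\R|t||\widehat f(tw)|^2dt$. Cauchy--Schwarz on the remaining range yields
\[
\frac{\lambda^2}4\le2Q(w)\int_{\lambda/12}^\infty\min\Big\{9,\frac1{\pi^2t^2}\Big\}\frac{dt}t
=18\,Q(w)\Big(\ln\frac4{\pi\lambda}+\frac12\Big)\le18L\,Q(w).
\]
By Plancherel's theorem, $\int Q\,d\sigma=\|f\|_2^2/\pi\le\mu/(\pi^2n)$. Hence $\sigma(\Omega)\le72L\mu n/(\pi m)^2\le(6\Lambda)^2$.
\end{proof}

\begin{lemma}\label{lem:pair}
If $(w,u)$ is a uniformly random orthonormal pair, then $\PP(w,u\in\Omega)\le\sigma(\Omega)^{2k/D}$.
\end{lemma}
\begin{proof}
For $D=2$ the exponent is $1$ and the claim is trivial. For $D\ge3$ we use the Busemann intersection inequality for bounded Borel sets $K\subset\R^D$ (see \cite{Bus} and \cite[Theorem~1.2]{DPP}):
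\[
\int|K\cap w^\perp|^D\,d\sigma(w)\le\omega_k^D\,\omega_D^{-k}\,|K|^k ,
\]
where the sections are measured by $k$-dimensional volume. Take $K=\{tv:v\in\Omega,\ 0\le t\le1\}$ and $\varphi(w)=\PP(u\in\Omega\mid w)$. Then $|K|=\omega_D\sigma(\Omega)$ and $|K\cap w^\perp|=\omega_k\varphi(w)$, so $\|\varphi\|_{L^D(\sigma)}\le\sigma(\Omega)^{k/D}$. By H\"older's inequality, $\int_\Omega\varphi\,d\sigma\le\sigma(\Omega)^{2k/D}$.
\end{proof}

Our main result shows that these two estimates lose only an absolute constant in the base.

\begin{theorem}\label{thm:main}
Let $k\ge1$, $m_1\ge1$ and $1\le m_2\le n$, and define $\Lambda$ by \eqref{eq:Lambda}.
\begin{enumerate}
\item[(i)] For every dataset satisfying (H),
\[
\PP\big(\hat d=d\text{ and }\hat d^{\rm avg}=d^{\rm avg}\big)\ge1-(6\Lambda)^{2km_1}.
\]
\item[(ii)] There is an absolute constant $c>0$ such that, whenever $3\le\mu\le n$ and $m_2\le cn$, some two-group dataset of size $n$ satisfies (H$_D$) and
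\[
\PP\big(\hat d>n^{1/5}d\big)\ge\min\{1,c\Lambda\}^{2km_1}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (i)]
By \eqref{eq:exact}, both outputs are exact unless all $2m_1$ directions lie in $\Omega$. By Lemmas~\ref{lem:measure} and~\ref{lem:pair}, both directions of a round lie in $\Omega$ with probability at most $(6\Lambda)^{2k}$. The rounds are independent.
\end{proof}

Part (ii) is proved in Section~\ref{sec:proof}. When $D$ is comparable to $\ln n$ or larger, $\Lambda$ exceeds $1$ and part (i) gives no information. The next result covers data that are intrinsically low-dimensional, which is the situation suggested by the manifold view of HFM.

\begin{theorem}\label{thm:intr}
Let $2<s\le D$ and $\Lambda_s=\sqrt{\min\{D,\ln n\}}\,\mu^{1/s}n^{1-1/s}/m_2$.
\begin{enumerate}
\item[(i)] Under (H$_s$), both outputs are exact with probability at least $1-(C_s\Lambda_s)^{2skm_1/(k+1)}$, where $C_s$ depends only on $s$.
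\item[(ii)] There is an absolute constant $c>0$ such that, whenever $3\le\mu\le\sqrt n$, $m_2\le cn$ and $\Lambda_s\ge1/c$, some two-group dataset of size $n$ satisfies (H$_s$) and has $\hat d>n^{1/5}d$ almost surely, for every $m_1$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (i)]
Scale so that $d=1$; the value of $C_s$ may change from line to line. Let $g$ be a standard Gaussian vector in $\R^D$, and let $\psi(t)=\frac1n\sum_le^{it\ip g{z_l}}$. Let $F$ be the largest fraction of the numbers $\ip g{z_l}$ lying in an interval of length $1$. The function $x\mapsto\int_{-1}^1(1-|t|)e^{itx}dt=(2\sin(x/2)/x)^2$ is non-negative, and exceeds $2/3$ for $|x|\le1/2$. This gives Esseen's classical bound $F\le3\int_0^1|\psi(t)|\,dt$.

Let $\varrho$ be a random variable with $\PP(\varrho\ge x)=e^{-x^2/2}$ for $x\ge0$. For $0<t\le1$, condition (H$_s$) gives
\[
\EE|\psi(t)|^2=\frac1{n^2}\sum_{l,l'}\PP\big(\|z_l-z_{l'}\|\le\varrho/t\big)\le\frac\mu n\,\EE\max\{1,\varrho/t\}^s\le C_s\frac\mu n\,t^{-s}.
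\]
If $F\ge\lambda$ with $0<\lambda\le1$, then $\int_T^1|\psi|\ge T$ for $T=\lambda/6$. Since $s>2$, Minkowski's inequality bounds the $L^2$ norm of this integral by $C_s\sqrt{\mu/n}\,T^{1-s/2}$. Hence
\begin{equation}\label{eq:tail}
\PP(F\ge\lambda)\le C_s(\mu/n)\lambda^{-s}.
\end{equation}

Let $\Gamma=\max_i|\ip g{z_i-z_{i^*}}|\le\|g\|$, and let $\gamma$ be a positive integer. If $g/\|g\|\in\Omega$ and $\Gamma\le\gamma$, then $F\ge m/(\gamma n)$. For $\gamma=\lceil2\sqrt{\ln n}\rceil$, a union bound gives $\PP(\Gamma>\gamma)\le2/n\le\mu/n$. For $\gamma=\lceil\sqrt{2D}\rceil$, the event $\|g\|\le\gamma$ has probability at least $1/2$ and is independent of $g/\|g\|$. With either choice, \eqref{eq:tail} yields $\sigma(\Omega)\le C_s(\mu/n)(\gamma n/m)^s$. Thus $\sigma(\Omega)\le(C_s\Lambda_s)^s$, and \eqref{eq:exact} and Lemma~\ref{lem:pair} finish the proof.
\end{proof}

These results determine how to choose the hyperparameters. For $k\ge2$, a window $m_2\ge12\sqrt{k+1}\,\mu^{1/(k+1)}n^{k/(k+1)}$ gives failure probability at most $4^{-km_1}$. With $n_a$ sensitive attributes, HFM needs $2n_a$ calls to \AD{}. If each call meets this condition, both versions of HFM are exact except with probability at most $2n_a4^{-km_1}$. If the window is smaller by a sufficiently large constant factor, no number of rounds helps in the worst case.

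For comparison, fix $k$ and $\alpha$ and let $n/\mu$ be large. Then $(6\Lambda)^{2km_1}$ is smaller than \eqref{eq:old} as soon as $m_2\ge C_kL\,n(\mu/n)^{k/((k+1)(2k-1))}$, with $C_k$ depending only on $k$. In the plane, this is the range where \eqref{eq:old} is non-trivial, up to a logarithmic factor.

\section{Lower Bounds}

In this section, we construct the datasets for Theorems~\ref{thm:main}(ii) and~\ref{thm:intr}(ii), and then examine random data. Each construction has two parts: a cloud that crowds a thin slab, and distant pairs of points, one of which straddles that slab.

\subsection{Setup}\label{sec:setup}

Assume $3\le\mu\le n$ and $m\le cn$, with $c$ a sufficiently small absolute constant. Then both $n$ and $n/m$ exceed any required absolute constant. In Sections~\ref{sec:setup} and~\ref{sec:proof}, all implied constants are absolute. Put
\[
b=\lfloor\mu/2\rfloor\ge\mu/4,\qquad H=n^{0.52},\qquad h=\frac n{1000m}\ge1,\qquad J=\lfloor0.01\log_3n\rfloor\ge2 .
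\]
For $s\ge2$, an \emph{$s$-trap} is a multiset $Z\subset\R^j$ of at most $n/4$ points with three properties:
\begin{itemize}
\item each of its distinct locations, called \emph{sites}, has multiplicity at most $b$;
\item every ball of radius $r$ contains at most $\max\{1,(r/2)^s\}$ sites;
\item it lies in a shell $2A\le\|x\|\le4A$ for some $A>0$.
\end{itemize}
Sites at mutual distance at least $8$ have the second property with $s=j$. Indeed, a ball of radius $r<4$ holds at most one of them, and a larger ball holds at most $((r+4)/4)^j\le(r/2)^j$. A unit vector $w$ is \emph{caught} if at least $m$ points of $Z$ project into some interval of length $1/4$ contained in $[-H,H]$.

\begin{lemma}\label{lem:probe}
Let $Z$ be an $s$-trap in $\R^j$, $j\ge2$, and let $V$ be a non-empty set of at most $n^{0.01}$ unit vectors. There is a two-group dataset of size $n$ in $\R^j$, with $d=1$ and satisfying (H$_s$), such that $\max_i\hat\rho_i(w)>n^{1/5}$ for every caught $w$ with $\max_{v\in V}\ip wv\ge1/2$.
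\end{lemma}
\begin{proof}
\emph{Construction.} Put one copy of $Z$ in each group. Let $\Delta=\lceil n^{1/5}\rceil+2$ and $G=100\Delta$. Let $R=n^{0.95}$ if $A\ge2n^{0.95}$, and $R=10n^{0.95}$ otherwise. The shell $R\le\|x\|\le2R$ is then at distance at least $\Delta$ from $Z$. Choose a multiple $T$ of $G$ in $[200R,400R]$. Write $V=\{v_0,\dots,v_{|V|-1}\}$ and choose unit vectors $v_l'\perp v_l$. For $0\le t<T$, define
\[
u_{l,t}=\cos\frac{2\pi t}T\,v_l+\sin\frac{2\pi t}T\,v_l',\qquad
x_{l,t}=\big(R+\Delta(lG+(t\bmod G))\big)u_{l,t}.
\]
These sites have norms in $[R,R+\Delta G|V|]\subset[R,2R]$. Two of them either differ in norm by at least $\Delta$, or lie on a common circle at distance at least $4RG/T\ge\Delta$. Place a group-2 point at $x_{l,t}$ and a group-1 \emph{partner} at $x_{l,t}+v_l$. This adds $O(n^{0.96})\le n/4$ points.

Bring the total to $n$ by adding sites spaced $\Delta$ apart on a ray, starting at least $\Delta$ beyond all earlier sites in norm. Each holds two or three coincident points, with both groups present. Now $\rho_i=1$ for the points of the pairs and $\rho_i=0$ for all others, so $d=1$.

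\emph{Density.} Every point is within distance $1$ of its site. Consider a ball of radius $r\ge1$. If $2(r+1)<\Delta$, its data points all belong to the copies of $Z$, or all belong to one other site. There are then at most $\mu r^s$ of them. Otherwise $r\ge\Delta/3$, and the copies of $Z$ contribute at most $\mu r^s/4$ points. The other sites are $\Delta$-separated and lie in $|V|+1$ planes. The number of them contributing to the ball is at most $(|V|+1)(1+2(r+1)/\Delta)^2\le r^2/2$, and each has at most $3\le\mu$ points. This proves (H$_s$).

\emph{Failure.} Suppose $\ip w{v_l}\ge1/2$ and $m$ points of $Z$ project into $[y,y+1/4]\subset[-H,H]$. The numbers $p_t=R\ip w{u_{l,t}}$ satisfy $p_0\ge R/2$ and $p_{T/2}\le-R/2$, and move in steps of at most $2\pi R/T<1/16$. So $|p_t-(y-1/8)|\le1/16$ for some $t$. For this $t$,
\[
|\ip w{x_{l,t}}-p_t|\le\Delta G|V|(H+1)/R=O(n^{-0.02})<1/16 .
\]
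Thus $x_{l,t}$ projects into $(y-1/4,y)$, and its partner projects above $y+1/4$. At least $m$ group-1 points project strictly between the two, so the partner is in neither window of $x_{l,t}$. Every other group-1 point is at distance at least $\Delta-1>n^{1/5}$ from $x_{l,t}$.
\end{proof}

The next lemma supplies the clouds. A cubic lattice would lose the factor $\sqrt D$ in $\Lambda$, so we use a random packing. Put $n'=\lfloor n/8\rfloor$, and for $2\le j\le J$ put
\begin{equation}\label{eq:ell}
N_j=\max\{j^2,\lceil n'/b\rceil\},\qquad \ell_j=\frac{40N_j^{1/j}}{\sqrt j}\le\frac{84(n/\mu)^{1/j}}{\sqrt j}.
\end{equation}
The inequality follows from $\lceil n'/b\rceil\le n/\mu$ and $j^{2/j}\le2.1$. Note also that $N_j\le n'$.

\begin{lemma}\label{lem:cloud}
Let $\beta_1,\dots,\beta_j>0$ have product $1$. The box $\prod_i[-\beta_i\ell_j,\beta_i\ell_j]$ contains a multiset $P$ of $n'$ points, on $N_j$ sites that are $8$-separated and have multiplicity at most $b$, such that for all $w\in\R^j$,
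\[
\frac1{n'}\sum_{x\in P}\ip wx^2\le6\ell_j^2\sum_i\beta_i^2w_i^2 .
\]
\end{lemma}
\begin{proof}
Write $N=N_j$. Draw $Y_1,\dots,Y_{2N}$ independently and uniformly from $[-1,1]^j$, and map them to the box by $\ell_j\,\mathrm{diag}(\beta_i)$. Two images are closer than $8$ with probability at most $8^j\omega_j/(2\ell_j)^j\le(33.1/80)^j/N\le1/(5N)$. So more than $N$ pairs are close with probability at most $2/5$.

The matrix $W=\sum_l(Y_lY_l^{\mathsf T}-I/3)$ satisfies $\EE\|W\|_F^2\le2Nj^2\le2N^2$, so $\|W\|_F>2N$ with probability at most $1/2$. Fix an outcome avoiding both events. Then $\sum_lY_lY_l^{\mathsf T}\preceq3NI$. Delete a point from each close pair and keep $N$ of the remaining images as sites. Spread $n'$ points over them with multiplicities at most $\lceil n'/N\rceil\le\min\{b,2n'/N\}$. The stated bound follows.
\end{proof}

We use this together with the following observation.
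\begin{itemize}
\item[$(*)$] If $n'$ real numbers have mean square at most $6h^2$, then at least $m$ of them lie in an interval of length $1/4$ contained in $[-4h,4h]$.
\end{itemize}
Indeed, at least half of them lie in $[-3.5h,3.5h]$, which is covered by at most $29h$ such intervals, and $n'/(58h)\ge m$.

\subsection{Worst-case datasets}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $j=\min\{D,J\}$. By \eqref{eq:ell}, $\ell_J\le84n^{1/J}\le84\cdot3^{200}\le h$ when $c$ is small enough. Hence $\ell_j>h$ implies $j=D$, and the following three cases are exhaustive.

\emph{Case 1: $\ell_j\le h$.} Take $P$ from Lemma~\ref{lem:cloud} with all $\beta_i=1$. It lies within distance $A=\sqrt j\,\ell_j\le84\sqrt n$ of the origin, so $Z=P+3Ae_1$ is a $j$-trap. By $(*)$ and $4A\le H-1$, every unit vector of $\R^j$ is caught. Let $V$ be a maximal $1$-separated subset of the unit sphere of $\R^j$. Then $|V|\le3^j\le n^{0.01}$, and $\max_{v\in V}\ip wv\ge1/2$ for every unit $w\in\R^j$.

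Apply Lemma~\ref{lem:probe} and embed $\R^j$ in $\R^D$, which preserves (H$_j$) and hence gives (H$_D$). A random direction almost surely has a non-zero component in $\R^j$, and this component determines the order. Therefore $\hat d>n^{1/5}d$ almost surely.

\emph{Case 2: $j=D\ge3$ and $\ell_D>h$.} Put $\delta=h/(4\ell_D)<1/4$. By \eqref{eq:ell}, $\delta\ge\Lambda/336000$. Take $P$ from Lemma~\ref{lem:cloud} with $\beta=(\delta,\delta^{-1},1,\dots,1)$. It lies within distance $A=\sqrt D\,\ell_D/\delta\ge40$ of the origin. Let $Z$ be the union of $P+3Ae_2$ and its image under exchanging the first two coordinates. The two parts are at distance at least $(3\sqrt2-2)A\ge8$, so $Z$ is a $D$-trap. Let $V=\{\pm e_1,\pm e_2\}$, and write $w'=(w_3,\dots,w_D)$.

Suppose that a unit vector $w$ satisfies $|w_2|\le2\delta^2$ and $\|w'\|\le\delta$. Then $|w_1|\ge3/4$ and $\ell_D^2\sum_i\beta_i^2w_i^2\le6\delta^2\ell_D^2\le h^2$, so $(*)$ applies to the projections of $P$. The translation shifts them by at most $6A\delta^2=1.5\sqrt D\,h$. Since $\sqrt D\,h<\sqrt D\,\ell_D\le84\sqrt n$, the vector $w$ is caught. By symmetry, every unit vector $u$ with $|u_1|\le2\delta^2$ and $\|u'\|\le\delta$ is caught and has $|u_2|\ge3/4$.

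We now bound from below the probability that a random orthonormal pair $(w,u)$ has this form. For a uniform unit vector in $\R^D$, the last $D-1$ coordinates have density at least $2/(D\omega_D)$ on the unit ball. Hence
\[
\PP\big(|w_2|\le\delta^2/2,\ \|w'\|\le\delta\big)\ge\frac{2\omega_{D-2}\,\delta^D}{D\omega_D}=\frac{\delta^D}\pi .
\]
Fix such a $w$, and choose a unit vector $y\in w^\perp\cap\mathrm{span}\{e_1,e_2\}$. Apply the same density bound in the $k$-dimensional space $w^\perp$. The component of $u$ orthogonal to $y$ has norm at most $\delta$ with probability at least $2\omega_{k-1}\delta^{k-1}/(k\omega_k)\ge\delta^{k-1}/k$. In that event $\|u'\|\le\delta$, and $\ip wu=0$ gives
\[
\tfrac34|u_1|\le|w_2|+\|w'\|\|u'\|\le\tfrac32\delta^2 ,
\]
that is, $|u_1|\le2\delta^2$. So, on the dataset of Lemma~\ref{lem:probe}, both directions of a round fail with probability at least $\delta^{2k}/(\pi k)\ge(\delta/2)^{2k}\ge(c\Lambda)^{2k}$. The claim follows by independence of the rounds.

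\emph{Case 3: $D=2$ and $\ell_2>h$.} By \eqref{eq:ell}, $n/m=O(\sqrt n)$ and $n/m=O(m/\mu)$. Let $q$ be the largest positive integer with $2^q/q\le n/(8192m)$, and put $K=2^q$. Then $q=\Theta(L)$ and $K=\Theta(Ln/m)$. Let $M$ be the least multiple of $q$ with $M\ge64m/b$. Since $n/m$ is large, $q\le64m/b$, and so $M\le128m/b$. Consequently
\[
\theta:=\min\{1,K/M\}\ge\min\{1,c\Lambda\}^2 .
\]
For $\epsilon\in\{0,1\}^q$, define
\[
F_\epsilon(x)=\sum_{i=1}^q\epsilon_i2^{q-i}\Big(\frac xM-\frac{i-1}q\Big),\qquad
E=\big\{(x,\lfloor F_\epsilon(x)\rfloor):\epsilon\in\{0,1\}^q,\ x=0,\dots,M-1\big\}.
\]
The slopes of these affine functions are $0,1/M,\dots,(K-1)/M$.

Suppose $(r-1)/q\le x/M<r/q$, where $1\le r\le q$. Once $\epsilon_1,\dots,\epsilon_{r-1}$ are fixed, $F_\epsilon(x)$ ranges over an interval of length at most $\frac Kq\sum_{i\ge r}2^{-i}(i-r+1)\le2^{2-r}K/q$. So this column of $E$ has at most $2K/q+2^r$ points. Each $r$ accounts for $M/q$ columns, which gives $|E|\le4KM/q$.

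Let $P$ be the dilate $8E$ with multiplicity $b$ at each site. It has at most $512Km/q\le n/16$ points and lies within distance $A=16\max\{M,K\}$ of the origin. Let $Z$ be the union of the images of $P+3Ae_1$ under the four maps $(x,y)\mapsto(\pm x,y)$ and $(x,y)\mapsto(y,\pm x)$. As in Case 2, $Z$ is a $2$-trap.

Given $\kappa\in[0,\theta]$, choose $\epsilon$ whose slope is within $1/M$ of $\kappa$. On the $M$ corresponding points of $E$, the quantity $y-\kappa x$ stays in an interval of length $2$. So for a unit vector parallel to $(-\kappa,1)$, at least $Mb\ge64m$ points of $P+3Ae_1$ project into an interval of length $16$. At least $m$ of them project into an interval of length $1/4$. All projections of $P+3Ae_1$ have absolute value at most $8K+4A\theta=72K=O(\sqrt n\ln n)$, so this vector is caught.

By symmetry, every unit vector within angle $\arctan\theta$ of a coordinate axis is caught. This set has measure $\frac4\pi\arctan\theta\ge\theta$ and is invariant under rotation by a right angle. Apply Lemma~\ref{lem:probe} with $V=\{\pm e_1,\pm e_2\}$. Both directions of a round then fail with probability at least $\theta$, which completes the proof.
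\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intr}(ii)]
Let $j=\min\{D,J\}$ and $s'=\min\{s,j\}\ge2$. Since $\mu\le\sqrt n$, we have $N:=N_j=\lceil n'/b\rceil\le n/\mu$. Take $P$ from Lemma~\ref{lem:cloud} with all $\beta_i=1$, and dilate it by $\gamma=N^{1/s'-1/j}\ge1$. A ball of radius $r$ then contains at most
\[
\min\big\{N,\max\{1,(r/(2\gamma))^j\}\big\}\le\max\{1,(r/2)^{s'}\}\le\max\{1,(r/2)^s\}
\]
sites, where we used $\min\{N,y^j\}\le N^{1-s'/j}y^{s'}$. The set $\gamma P$ lies within distance $A=40N^{1/s'}\le40\sqrt n$ of the origin, so $\gamma P+3Ae_1$ is an $s$-trap.

If $s'<s$, then $j=J$ and $\gamma=1$, so $\gamma\ell_j\le h$. If $s'=s$, then $\gamma\ell_j\le40(n/\mu)^{1/s}/\sqrt j=O(h/\Lambda_s)$, because $\min\{D,\ln n\}=O(j)$. Again $\gamma\ell_j\le h$ for small $c$. By $(*)$, every unit vector of $\R^j$ is caught, and we conclude as in Case 1.
\end{proof}

\subsection{Evenly distributed datasets}

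The examples above are adversarial, whereas \cite{BLX} assumes an evenly distributed random sample. That assumption does not rescue \eqref{eq:old}. Below, $j=k+1$ spreads the data over all coordinates, and $j=k$ keeps the label coordinate constant.

\begin{proposition}\label{prop:iid}
Fix $k\ge2$, $j\in\{k,k+1\}$, $\alpha\ge1$ and $m_1\ge1$, and let $m_2=\lceil n^{2/5}\rceil$. Draw $z_1,\dots,z_n$ independently and uniformly from the unit ball of $\R^j\subseteq\R^{k+1}$. Let the first $\lfloor n/2\rfloor$ points form one group and the rest another. With probability tending to $1$, condition (H$_{k+1}$) holds with $\mu=O(n^{1/20})$, the expression \eqref{eq:old} is $o(1)$, and yet $\hat d>\alpha d$.
\end{proposition}
\begin{proof}
Let $r_n=n^{-0.95/j}$. A ball of radius $r_n$ or $2r_n$ centred in the support has probability $\Theta(n^{-0.95})$. By Chernoff and union bounds, with probability tending to $1$, we have $d\le r_n$ and each data point has $O(n^{1/20})$ points within distance $2r_n$. Every ball of radius $d$ then holds $O(n^{1/20})$ points. A ball of radius $r\ge d$ is covered by at most $(3r/d)^{k+1}$ such balls, which gives (H$_{k+1}$). The base of \eqref{eq:old} is $O(\mu n^{1/3}/m_2)=O(n^{-1/60})$.

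Fix a unit vector $w\in\R^j$ and $0<\varepsilon<1/2$, and let $n$ be so large that $\alpha r_n\le\varepsilon$. Condition on $z_1$, assuming $\|z_1\|\le1-2\varepsilon$, and on the projections of all other points. This determines which points, at most $2m_2$ of them, lie in the windows of $z_1$. Each is uniform on a $(j-1)$-dimensional section of the unit ball. Such a point can be within $\alpha r_n$ of $z_1$ only if its section has radius at least $\sqrt\varepsilon$. Therefore
\[
\PP\big(\hat\rho_1(w)\le\alpha r_n\big)\le\PP(\|z_1\|>1-2\varepsilon)+2m_2\big(\alpha r_n/\sqrt\varepsilon\big)^{j-1}\le2j\varepsilon+O(n^{-0.075}),
\]
uniformly in $w$, with an implied constant depending on $\alpha$, $j$ and $\varepsilon$. Apply this to the normalised components in $\R^j$ of the $2m_1$ random directions. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\PP(\hat d\le\alpha r_n)\to0$.
\end{proof}

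The argument for \eqref{eq:old} breaks down in two places. First, it multiplies the probability that a point at distance $r$ overtakes the true neighbour by a factor of order $(d/r)^{k-1}$. That probability depends only on the plane spanned by the two displacement vectors, so the ambient dimension gives no such gain. Second, it follows one anchor, whereas the maximum over anchors can be spoiled by any of them.

\subsection{Discussion and limitations}

Our results concern the reliability of \AD{}; they do not give a faster method for computing $d$. In fixed dimension $k+1\ge3$ and with bounded $\mu$, they show that \AD{} needs order $n^{2-1/(k+1)}$ distance evaluations for a worst-case guarantee. In that setting a known algorithm is preferable. Under (H), the $\lfloor\mu\rfloor$ nearest neighbours of a point include a nearest foreign point, and \cite{CK} finds all these neighbours in $O_k(n\log n+\mu n)$ time.

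The constant $c$ in the lower bounds is very small, and we have not tried to optimise it. The worst-case examples treat all $k+1$ coordinates as real variables, as does the analysis in \cite{BLX}. In Theorem~\ref{thm:intr} we prove that the window size is optimal, but not that the exponent of the failure probability is. Finally, none of the lower bounds contradicts good performance on particular benchmark datasets.

\section{Conclusion}

We determined the worst-case failure probability of \AD{} as a function of the sample size, dimension, density and both hyperparameters, up to an absolute constant in the base. Above the critical window size, the algorithm is exact with a failure exponent of $2km_1$. A constant factor below it, the algorithm can fail almost surely by a polynomial factor, however many rounds are used. For intrinsically low-dimensional data, the critical window depends on the ambient dimension only through the factor $\sqrt{\min\{k+1,\ln n\}}$.

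\end{document}
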